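\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definitions}[proposition]{Definitions}
\newtheorem{notation}[proposition]{Notation}
\newtheorem{facts}[proposition]{Facts}
\newtheorem{remark}[proposition]{Remark}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rk}[1]{\langle #1\rangle}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\title{Padding Strassen's algorithm: the exact cost with zeros,\\ and every bilinear algorithm with a change of basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the least number of multiplications with which Strassen's recursion computes an $(l\times m)$ by $(m\times n)$ matrix product over a field, when the inputs are padded once, zero lines are peeled and null subproblems are discarded.
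If the padding only inserts zero rows and columns, this minimum is the number of triples $(i,j,k)$ in $[0,l)\times[0,m)\times[0,n)$ whose bitwise conjunction is zero, which is $265$ for $(7\times7)$ matrices.
If the insertion may be followed by a change of basis, the minimum is the tensor rank: every bilinear matrix multiplication algorithm with $R$ multiplications is what remains of Strassen's recursion after a padding of size $O(R^7)$.
\end{abstract}

\section{Introduction}

This note is about the following way of producing algorithms. Pad the matrices to a size $2^d$ and run Strassen's recursion~\cite{strassen}. Along the way, peel the rows and columns that only meet zeros, and discard the \emph{null} subproblems, those in which two of the three factors have a zero product. The \emph{cost} is the number of scalar multiplications that remain (see Section~\ref{sec:divide} for precise definitions). Two propositions, valid over every field, say how low it can be.

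\begin{proposition}\label{prop:zero}---
Denote by $\wedge$ the bitwise conjunction of integers, and set
\[
F(l,m,n)=\#\{(i,j,k)\ :\ 0\le i<l,\ 0\le j<m,\ 0\le k<n,\ i\wedge j\wedge k=0\}.
\]
If the padding is done once and only inserts zero rows and columns, in any number and at any positions, the least cost of an $(l\times m)$ by $(m\times n)$ product is $F(l,m,n)$. This remains true if each recursive call may use its own $(2\times2)$ bilinear formula in place of Strassen's.
\end{proposition}

\begin{proposition}\label{prop:all}---
Consider any bilinear algorithm for an $(l\times m)$ by $(m\times n)$ product, with $R$ multiplications. There is a single padding of size at most $2^{12}R^7$, made of an insertion of zeros and a change of basis, after which Strassen's recursion, with null subproblems discarded, performs exactly these $R$ multiplications. Hence the least cost over all paddings with a change of basis is the tensor rank $\rk{l,m,n}$.
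\end{proposition}

The question comes from Sedoglavic's note~\cite{sed7}, where one padded and peeled Strassen step gives
\begin{equation}\label{eq:sed}
\rk{u+v,u+v,u+v}\le\rk{u,u,u}+3\,\rk{u,u,v}+3\,\rk{v,v,u}\qquad(u>v).
\end{equation}
With Smirnov's rectangular algorithms for the subproblems, this yields $250$ multiplications for $(7\times7)$ matrices and $520$ for $(9\times9)$ matrices. That note names its dependence on such algorithms as its main limitation.

Proposition~\ref{prop:zero} measures this dependence. Without outside algorithms the optima are $265$ and $559$. They are reached by iterating the balanced rectangular form of~\eqref{eq:sed}, and no other initial placement of the zeros improves them. Proposition~\ref{prop:all} shows that the dependence disappears once changes of basis (the isotropies of~\cite{degroote}) are allowed. Strassen's formula alone then yields the $250$ multiplications of~\cite{sed7}, the $245$ recently found over $\mathbb F_2$~\cite{medley}, and the exponent $\omega$ of matrix multiplication, which is at most $9/4$ over $\mathbb C$~\cite{openai}.

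Earlier work on padding and peeling gives upper bounds, mostly by searching through block partitions~\cite{probert,drevet,sed7,perminov}. Zero entries inside the subproblems are exploited in~\cite{makarov,sed5}; the lower bound of Proposition~\ref{prop:zero} takes such entries into account. We know of no earlier determination of either optimum. The closest analogue of Proposition~\ref{prop:all} that we know is the connectivity of the flip graph~\cite{kauers,arai,medley}. There, an algorithm is reached by a sequence of rewritings of its products, whereas here the recursion is fixed and only the bases of its input are chosen.

The padding of Proposition~\ref{prop:all} is built from the algorithm that it reproduces, so it gives no new numerical bound on a rank. It is also large, and the last section shows that some polynomial enlargement is unavoidable.

\section{Divide}\label{sec:divide}

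Let $\mathbb K$ be a field, and let $A,B,C$ be matrices of indeterminates of sizes $(l\times m)$, $(m\times n)$ and $(n\times l)$. A (bilinear) \emph{algorithm} with $R$ multiplications is an identity
\begin{equation}\label{eq:algo}
\Trace(ABC)=\sum_{r=1}^R a_r\,b_r\,c_r,
\end{equation}
where $a_r,b_r,c_r$ are nonzero linear forms in $A,B,C$ respectively. The least possible $R$ is denoted by $\rk{l,m,n}$. A \emph{formula} is an algorithm for $l=m=n=2$; it remains valid for block matrices.

A \emph{problem} is a triple $(U,V,W)$ of matrices of sizes $(x\times y)$, $(y\times z)$ and $(z\times x)$ whose entries are linear forms in $A$, $B$ and $C$ respectively. Its \emph{value} is $\Trace(UVW)$. When $x,y,z$ are even, we cut each matrix into four equal blocks, indexed by $0$ and $1$. Strassen's formula then \emph{divides} the problem into seven children, whose values add up to its own:
\begin{equation}\label{eq:strassen}
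\begin{array}{l@{\qquad}l}
S_1=(U_{00}+U_{11},\ V_{00}+V_{11},\ W_{00}+W_{11})&\text{type }000,\\
S_2=(U_{01}-U_{11},\ V_{10}+V_{11},\ W_{00})&\text{type }010,\\
S_3=(U_{10}-U_{00},\ V_{00}+V_{01},\ W_{11})&\text{type }101,\\
S_4=(U_{00}+U_{01},\ V_{11},\ W_{10}-W_{00})&\text{type }011,\\
S_5=(U_{00},\ V_{01}-V_{11},\ W_{10}+W_{11})&\text{type }001,\\
S_6=(U_{11},\ V_{10}-V_{00},\ W_{00}+W_{01})&\text{type }110,\\
S_7=(U_{10}+U_{11},\ V_{00},\ W_{01}-W_{11})&\text{type }100.
\end{array}
\end{equation}
The child of type $pqr$ involves the blocks $U_{pq}$, $V_{qr}$ and $W_{rp}$. Any other formula divides a problem in the same way, with one child per multiplication.

\begin{definitions}\label{def:run}---
Let $(U,V,W)$ be a problem.
\begin{itemize}
\item A \emph{padding} replaces it by $(\iota_1U\pi_2,\ \iota_2V\pi_3,\ \iota_3W\pi_1)$, where the $\iota_i$ and $\pi_i$ are constant matrices with $\pi_i\iota_i=I$. It is a \emph{zero padding} if the columns of each $\iota_i$ are distinct unit vectors and $\pi_i=\iota_i^{\intercal}$.
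\item \emph{Peeling} sets the $j$th row of $V$ to zero when the $j$th column of $U$ is zero, or conversely. The same is allowed for the pairs $(V,W)$ and $(W,U)$.
\item The problem is \emph{null} if $UV=0$, $VW=0$ or $WU=0$.
\end{itemize}
A \emph{run} starts from a padding of $(A,B,C)$ whose three matrices have size $(2^d\times2^d)$. Each problem that it meets may be peeled any number of times. That problem is then discarded if it is null; otherwise it is divided, unless its size is $1$. The \emph{cost} of the run is the number of problems of size $1$ that are not discarded.
\end{definitions}

Padding and peeling preserve the value, and a null problem has value zero. So the problems counted by the cost form an algorithm, and the cost is at least $\rk{l,m,n}$.

\begin{remark}---
The image of $\iota_i$ and the kernel of $\pi_i$ are complementary. Thus a padding is a zero padding followed by a change of basis
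\[
(U,V,W)\mapsto(G_1UG_2^{-1},\ G_2VG_3^{-1},\ G_3WG_1^{-1}).
\]
Similarly, as $U$ and $V$ depend on different indeterminates, $UV=0$ means that in a suitable basis, for every $j$, the $j$th column of $U$ or the $j$th row of $V$ is zero. A null problem is therefore one that peels away completely in some basis.
\end{remark}

\section{Conquer}\label{sec:conquer}

This section proves Proposition~\ref{prop:zero}. We need an inequality on $F$ and a lower bound for incomplete $(2\times2)$ products.

\begin{notation}---
A \emph{splitting} $\sigma$ of $(l,m,n)$ is a choice of integer \emph{parts} $l_0\ge l_1\ge0$, $m_0\ge m_1\ge0$ and $n_0\ge n_1\ge0$ with respective sums $l$, $m$ and $n$. Its \emph{gaps} are $l_0-l_1$, $m_0-m_1$ and $n_0-n_1$. It is \emph{balanced} if they are all at most $1$. With $pqr$ ranging over binary words, we set
\[
\Phi(\sigma)=\sum_{pqr\ne111}F(l_p,m_q,n_r).
\]
\end{notation}

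\begin{lemma}\label{lem:split}---
Every splitting satisfies $\Phi(\sigma)\ge F(l,m,n)$, with equality if it is balanced.
\end{lemma}

\begin{proof}
The equality follows by sorting the triples $(i,j,k)$ according to their last bits. For the inequality we use induction on $l+m+n$ and a compression argument, of the kind used for the edge-isoperimetric theorem on the cube~\cite{harper}. We give two operations on unbalanced splittings that do not increase $\Phi$.

\emph{Halving.} Write $t^{(0)}=\lceil t/2\rceil$ and $t^{(1)}=\lfloor t/2\rfloor$. Define $\sigma'$ by $l'_e=l_0^{(e)}+l_1^{(e)}$, and likewise for $m$ and $n$. The balanced case and the induction hypothesis give
\[
\Phi(\sigma)=\sum_{efg\ne111}\ \sum_{pqr\ne111}F\big(l_p^{(e)},m_q^{(f)},n_r^{(g)}\big)
\ge\sum_{efg\ne111}F(l'_e,m'_f,n'_g)=\Phi(\sigma').
\]
The hypothesis applies because some part of $\sigma$ is at least $2$, so that $l'_e+m'_f+n'_g<l+m+n$. In each dimension, the new gap is the number of old parts that are odd.

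\emph{Levelling.} Suppose that one dimension, say $l$, has parts $(c+1,c-1)$. Let $2^t$ be the largest power of $2$ dividing $c$, and suppose that the other two gaps are at most $2^t$. We claim that replacing these parts by $(c,c)$ does not increase $\Phi$.

The number $\Phi(\sigma)$ counts the triples $((p,i),(q,j),(r,k))$ with $i<l_p$, $j<m_q$, $k<n_r$, $pqr\ne111$ and $i\wedge j\wedge k=0$. The replacement removes those that start with $(0,c)$ and adds those that start with $(1,c-1)$. Put $h=c-2^t$, and let $\Omega$ be the set of pairs $((q,j),(r,k))$ with $j<m_q$, $k<n_r$ and $h\wedge j\wedge k=0$. Let $\Omega_0\subseteq\Omega$ be the subset where bit $t$ equals $1$ in both $j$ and $k$, and $\Omega_1\subseteq\Omega$ the subset where $q=r=1$.

Exactly $|\Omega|-|\Omega_0|$ triples are removed. At most $|\Omega|-|\Omega_1|$ are added, because $c-1$ contains all the bits of $h$. Now, for $j$ with bit $t$ equal to $1$, send $(0,j)$ to $(1,j-2^t)$ and leave $(1,j)$ fixed. This map is well defined, since $m_0-2^t\le m_1$. It is injective and preserves $h\wedge j$. Together with the same map on $(r,k)$, it injects $\Omega_0$ into $\Omega_1$, which proves the claim.

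\emph{Reaching the balanced splitting.} We proceed as follows, stopping as soon as the splitting is balanced. One halving makes all gaps at most $2$. We can then level every dimension that has gap $2$ and is divisible by $4$, since $t\ge1$ for it. The remaining gaps equal to $2$ are in dimensions congruent to $2$ modulo $4$. If there are at least two of them, we halve again. This exchanges the gaps $0$ and $2$ in the dimensions congruent to $2$ modulo $4$, and leaves the other gaps unchanged. So at most one gap is now $2$, the others are at most $1$, and a last levelling applies.
\end{proof}

\begin{lemma}\label{lem:partial}---
Let $U,V,W$ be $(2\times2)$ matrices whose nonzero entries are distinct indeterminates, and let $s$ be the number of monomials of $\Trace(UVW)$. This trilinear form has rank at least $\min(s,7)$.
\end{lemma}

\begin{proof}
If no entry is zero, this is the theorem that $\rk{2,2,2}=7$ over every field (\cite{winograd}; see also~\cite[Ch.~17]{bcs}). Otherwise we may assume by symmetry that $U_{10}=0$. Adding $6-s$ monomials gives the form
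\[
U_{00}\,v_0w_0+U_{01}\,v_1w_0+U_{11}\,v_1w_1,
\]
where the $v_q$ are generic rows and the $w_p$ generic columns of length $2$. It suffices to see that this form has rank at least $6$, which the classical substitution method does.

In any decomposition, two of the forms in $(v_0,v_1)$ are independent modulo the coordinates of $v_1$. A substitution $v_0=v_1L$, with $L$ constant, cancels these two products. The coefficient of $U_{11}$ is still $v_1w_1$, so a substitution $w_1=Mw_0$ cancels two more in the same way. Setting $U_{00}=U_{11}=0$ then leaves $U_{01}\,v_1w_0$, which has rank $2$.
\end{proof}

A \emph{triangle} of a problem is a triple of indices $(x,y,z)$ such that the entries $U_{xy}$, $V_{yz}$ and $W_{zx}$ are all nonzero. We write $px$ for the index $x$ of the block $p$.

\begin{facts}\label{facts}---
Suppose that only zero paddings are used, with arbitrary formulas.
\begin{enumerate}
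\item Each indeterminate occurs in at most one entry of a given problem.
\item Peeling does not change the triangles, and a problem with a triangle is not null.
\item If $s$ of the eight triples $(px,qy,rz)$ are triangles of a problem, then $(x,y,z)$ is a triangle of at least $\min(s,7)$ of its children.
\end{enumerate}
\end{facts}

\begin{proof}
The first property holds for $(A,B,C)$ and is preserved by zero padding, peeling and linear combinations of blocks. Peeling only erases entries that lie on no triangle. By the first property, distinct triangles contribute distinct monomials to the value, so a problem with a triangle has a nonzero value.

For the third property, the entries $U_{px,qy}$, $V_{qy,rz}$ and $W_{rz,px}$ form three $(2\times2)$ matrices whose nonzero entries are linearly independent. The entries of the children at $(x,y)$, $(y,z)$ and $(z,x)$ are the factors obtained by applying the formula to these three matrices. Lemma~\ref{lem:partial} bounds the number of nonzero products among them.
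\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
\emph{Lower bound.} Take a run that starts from a zero padding of size $2^d$. At depth $\delta$, indices are binary words of length $d-\delta$. For such a word $x$, let $l_x$ be the number of rows of $A$ whose position after the padding ends with $x$. Define $m_y$ and $n_z$ likewise from the rows of $B$ and $C$. Let $N(x,y,z)$ be the number of problems of depth $\delta$ that have $(x,y,z)$ as a triangle. We show by induction on $\delta$ that
\begin{equation}\label{eq:induction}
N(x,y,z)\ge F(l_x,m_y,n_z).
\end{equation}
For $\delta=0$ both sides equal $l_xm_yn_z\in\{0,1\}$.

For $\delta>0$ we have $l_x=l_{0x}+l_{1x}$, and similarly for $m_y$ and $n_z$. Let $p^*,q^*,r^*$ select a smaller summand in each of these three sums. Consider a problem of depth $\delta-1$ with $s$ triangles among the triples $(px,qy,rz)$. At most $\min(s,7)$ of them satisfy $pqr\ne p^*q^*r^*$. Summing the third of Facts~\ref{facts} over all these problems gives
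\[
N(x,y,z)\ge\sum_{pqr\ne p^*q^*r^*}N(px,qy,rz)\ge\sum_{pqr\ne p^*q^*r^*}F(l_{px},m_{qy},n_{rz}),
\]
and Lemma~\ref{lem:split} yields~\eqref{eq:induction}. For $\delta=d$ the words are empty, and~\eqref{eq:induction} says that the cost is at least $F(l,m,n)$.

\emph{Upper bound.} Say that a problem \emph{fits} in $(l,m,n)$ if its matrices vanish outside their upper left $(l\times m)$, $(m\times n)$ and $(n\times l)$ corners. We show by induction on $d$ that such a problem of size $2^d$ can be handled with cost at most $F(l,m,n)$. The case $d=0$ is clear.

Put $l_0=\min(l,2^{d-1})$ and $l_1=l-l_0$, and likewise for $m$ and $n$. In~\eqref{eq:strassen}, the child of type $pqr$ fits in $(l_p,m_q,n_r)$. For $S_1,S_2,S_5,S_7$ this is immediate. For $S_3,S_4,S_6$ it holds after peeling along the zero lines of $W_{11},V_{11},U_{11}$ respectively. The cost is thus at most $\sum_{pqr\ne111}F(l_p,m_q,n_r)$. Sorting the triples according to their leading bits shows that this sum is $F(l,m,n)$.
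\end{proof}

\begin{remark}---
The same count applies to~\eqref{eq:sed} itself. Zero-pad $(7\times7)$ matrices to size $8$, apply any $(4\times4)$ algorithm to their $(2\times2)$ blocks, and finish with any formulas. The $(2\times2)$ problems with triangle $(p,q,r)$ give an algorithm for the product restricted to the positions of parities $p,q,r$. By Lemma~\ref{lem:partial}, at least $\rk{4,4,4}+3\,\rk{4,4,3}+3\,\rk{3,3,4}$ nonzero products remain.
\end{remark}

If zeros may be inserted again at every call, we do not know the exact optimum, but the exponent is unchanged.

\begin{proposition}\label{prop:adaptive}---
Suppose that every problem of a finite recursion starting from $(A,B,C)$ may receive its own zero padding and its own formula. The cost is then at least $(lmn)^\tau$, where $\tau=\log_87$. For square matrices this is $n^{\log_27}$.
\end{proposition}

\begin{proof}
Consider a problem with $T$ triangles whose children have $T_1,T_2,\dots$ triangles. For $\xi=(x,y,z)$, let $s_\xi$ be the number $s$ of Facts~\ref{facts}, and let $e_\xi$ be the $0/1$ vector that indicates the children having the triangle $\xi$. As $\tau<1$, the function $\|e\|=(\sum_te_t^\tau)^{1/\tau}$ is superadditive on nonnegative vectors (reverse Minkowski inequality). Hence
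\[
\Big(\sum_tT_t^\tau\Big)^{1/\tau}=\Big\|\sum_\xi e_\xi\Big\|\ge\sum_\xi\min(s_\xi,7)^{1/\tau}\ge\sum_\xi s_\xi=T .
\]
A discarded problem has no triangle, and a problem counted by the cost has one. By induction from the leaves, a problem with $T$ triangles costs at least $T^\tau$.
\end{proof}

\section{A padding for every algorithm}\label{sec:all}

We now prove Proposition~\ref{prop:all}, using only Strassen's formula and no peeling. It is convenient to pad at each depth; the first lemma gathers these paddings into one.

\begin{lemma}\label{lem:merge}---
Consider a recursion from $(A,B,C)$ in which null problems are discarded and, for each $\delta<d$, all other problems of depth $\delta$ receive the same padding $g_\delta$ and are then divided. Suppose that the problems of depth $d$ have size $1$. Then some run of size $2^d$, with a single initial padding, leaves the same products.
\end{lemma}

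\begin{proof}
For a padding $g$, let $I_2\otimes g$ be the padding with matrices $\diag(\iota_i,\iota_i)$ and $\diag(\pi_i,\pi_i)$. It applies $g$ to each block, and hence to each child. Let $\hat g_d$ be the identity and $\hat g_\delta=(I_2\otimes\hat g_{\delta+1})\circ g_\delta$. Then $\hat g_\delta$ pads every problem $P$ of depth $\delta$ to the size $2^{d-\delta}$, and the children of $\hat g_\delta P$ are the images under $\hat g_{\delta+1}$ of the children of $g_\delta P$.

A padding turns $UV$ into $\iota_1UV\pi_3$, which is zero exactly when $UV$ is, and likewise for $VW$ and $WU$. So the run that starts from $\hat g_0(A,B,C)$ discards the same nodes and has the same leaves.
\end{proof}

\begin{notation}---
A \emph{step} pads a problem and divides it in such a way that $S_2,\dots,S_7$ are all null. Its result is $S_1$, which has the same value as the original problem.
\end{notation}

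A step involves no branching, but it can change the shape of a problem. The next one moves half of the rows of $U$ into new columns.

\begin{lemma}\label{lem:fold}---
If $U_0,U_1$ have the same size, and so do $W_0,W_1$, then one step leads from
\[
\left(\mat{U_0\\U_1},\ V,\ \mat{W_0&W_1}\right)\quad\text{to}\quad
\left(\mat{U_0-U_1&U_0},\ \mat{V&0\\0&V},\ \mat{-W_1\\W_0+W_1}\right).
\]
\end{lemma}

\begin{proof}
Take $\iota_1=\pi_1=I$ and
\[
\begin{aligned}
\iota_2&=(1,0,0,1)^{\intercal}\otimes I,&\pi_2&=(1,1,-1,0)\otimes I,\\
\iota_3&=(0,1,-1,1)^{\intercal}\otimes I,&\pi_3&=(1,0,0,1)\otimes I.
\end{aligned}
\]
Then $\pi_i\iota_i=I$, and the padded matrices are
\[
\left(\begin{array}{cc|cc}U_0&U_0&-U_0&0\\\hline U_1&U_1&-U_1&0\end{array}\right),\quad
\left(\begin{array}{cc|cc}V&0&0&V\\0&0&0&0\\\hline0&0&0&0\\V&0&0&V\end{array}\right),\quad
\left(\begin{array}{c|c}0&0\\W_0&W_1\\\hline-W_0&-W_1\\W_0&W_1\end{array}\right).
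\]
The child $S_1$ is the announced problem. In $S_2$, $S_5$ and $S_7$, the products of the first two matrices are
\[
\mat{U_1-U_0&0}\mat{0&0\\V&V},\quad
\mat{U_0&U_0}\mat{0&V\\0&-V},\quad
\mat{0&U_1}\mat{V&0\\0&0}.
\]
In $S_3$, $S_4$ and $S_6$, the products of the last two matrices are
\[
\mat{V&V\\0&0}\mat{-W_1\\W_1},\quad
\mat{0&0\\0&V}\mat{-W_0\\0},\quad
\mat{-V&0\\V&0}\mat{0\\W_0+W_1}.
\]
All six are zero.
\end{proof}

A second kind of step modifies the middle matrix.

\begin{lemma}\label{lem:add}---
Let $(U,V,W)$ be a problem, with $V$ of size $(y\times z)$. Let $\Delta$ be a $(y\times z)$ matrix whose entries are linear combinations of those of $V$. If $U\Delta=0$ or $\Delta W=0$, then $\lceil\log_2(mny+1)\rceil$ steps lead to $(U,V+\Delta,W)$.
\end{lemma}

\begin{proof}
Let $\nu=2^{\lceil\log_2(mny+1)\rceil}$. The span of the entries of $V$ has a basis made of at most $mn$ entries. So $\Delta$ is a sum of at most $mny$ terms $V_{ij}\,pq$, with $p$ a constant column and $q$ a constant row. Each such term equals $(pe_i^{\intercal})V(e_jq)$, where $e_i,e_j$ are unit columns. Hence
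\[
\Delta=\sum_{s=1}^{\nu-1}P_sVQ_s
\]
for some constant square matrices $P_s,Q_s$, possibly zero.

Suppose that $U\Delta=0$. Since $U$ and $\Delta$ depend on different indeterminates, the columns of every specialisation of $\Delta$ lie in the space of constant columns annihilated by $U$. After multiplying each $P_s$ on the left by a projector onto this space, we may assume that $UP_s=0$ for $s\ge1$. Set $P_0=I$ and $Q_0=I$, and pad with $\iota_1=\pi_1=I$ and
\[
\iota_2=\mat{P_0\\\vdots\\P_{\nu-1}},\quad\pi_2=\mat{I&0&\cdots&0},\quad
\iota_3=\mat{I\\0\\\vdots\\0},\quad\pi_3=\mat{Q_0&\cdots&Q_{\nu-1}}.
\]
The first matrix becomes $U$ followed by zero blocks, and the third becomes $W$ above zero blocks. The second becomes the $(\nu\times\nu)$ block matrix $M=(P_sVQ_{s'})_{s,s'}$. It has two properties: $U$ annihilates all its block rows except the first, and its diagonal blocks add up to $V+\Delta$.

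Now double the number of rows of the first matrix and the number of columns of the third by appending zeros, and divide. In these two matrices only the quarter $00$ is nonzero, so $S_2,S_3,S_5,S_6,S_7$ each contain a zero matrix. The child $S_4$ is null because $U$ annihilates the first block row of the quarter $M_{11}$. The child $S_1$ has the same shape as before, with $\nu/2$ in place of $\nu$. Its middle matrix is the sum $M_{00}+M_{11}$ of the two diagonal quarters, which inherits both properties. After $\log_2\nu$ such steps we reach $(U,V+\Delta,W)$.

If $\Delta W=0$, we arrange instead that $Q_sW=0$ for $s\ge1$, and argue with block columns.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Fix an algorithm~\eqref{eq:algo}. The forms $a_r$ span all linear forms in $A$, so $R\ge lm$. Likewise $R\ge mn$ and $R\ge ln$. We describe a recursion as in Lemma~\ref{lem:merge}, composing consecutive paddings where needed.

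\emph{First stage: turning $A$ and $C$ into vectors.} Pad $l$ to the next power of $2$ with zeros, and apply Lemma~\ref{lem:fold} $\lceil\log_2l\rceil$ times. We get a problem $(u,V,w)$ of value $\Trace(ABC)$, where $u$ is a row of length less than $2lm$ and $w$ is a column of length less than $2ln$. The entries of $u$, $V$ and $w$ span all linear forms in $A$, $B$ and $C$ respectively, since the lemma preserves these spans.

\emph{Second stage: making the middle matrix diagonal.} Put $a=(a_1,\dots,a_R)$, $D=\diag(b_1,\dots,b_R)$ and $c=(c_1,\dots,c_R)^{\intercal}$. There are constant matrices $G,H$ with $a=uG$ and $c=Hw$. The padding
\[
\iota_1=\pi_1=1,\quad\iota_2=\mat{I\\0},\quad\pi_2=\mat{I&G},\quad\iota_3=\mat{I\\H},\quad\pi_3=\mat{I&0}
\]
gives the problem
\[
u'=\mat{u&a},\qquad V'=\diag(V,0),\qquad w'=\mat{w\\c},
\]
whose sizes are less than $3R$. Let $\Delta=\diag(-V,D)$. Identity~\eqref{eq:algo} says that $u'\Delta w'=0$.

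As $u'$ is linear in $A$, its specialisations form a space of constant rows. Let $E$ be a projector onto this space, acting on the right. Then $u'E=u'$, and each row of $E$ is a specialisation of $u'$. Therefore
\[
u'\,(I-E)\Delta=0\qquad\text{and}\qquad E\Delta\,w'=0.
\]
We apply Lemma~\ref{lem:add} to add $(I-E)\Delta$ to $V'$. The value is still $\Trace(ABC)$, so the entries of the new middle matrix still span all linear forms in $B$. We can thus apply the lemma again to add $E\Delta$. After at most $2\lceil\log_2(3R^2)\rceil$ steps, we have reached
\[
\big(u',\ \diag(0,D),\ w'\big).
\]

\emph{Third stage: separating the products.} Pad both sizes of the middle matrix to the next powers of $2$ with zeros. Consider a problem whose first matrix has column halves $U_0,U_1$ and whose second matrix has row halves $V_0,V_1$. Double the other two sizes by appending zeros, and divide. Then $S_1=(U_0,V_0,W)$ and $S_2=(U_1,V_1,W)$, and every other child contains a zero matrix. In the same way, $S_1$ and $S_5$ separate the column halves of the second matrix together with the row halves of the third.

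Doing this to all problems of each depth, we need at most $2\lceil\log_2(3R)\rceil$ levels to reach the problems $(u'_i,\ \diag(0,D)_{ij},\ w'_j)$ of size $1$. The non-null ones are exactly the triples $(a_r,b_r,c_r)$. No ancestor of such a triple in this stage is null: as $b_r$ is alone in its row and column, the three pairwise products have the entries $a_rb_r$, $b_rc_r$ and $c_ra_r$. The earlier ancestors have the value $\Trace(ABC)$, so they are not null either.

The total depth is at most
\[
\lceil\log_2l\rceil+2\lceil\log_2(3R^2)\rceil+2\lceil\log_2(3R)\rceil\le7\log_2R+12,
\]
and Lemma~\ref{lem:merge} provides the single padding.
\end{proof}

\section{Concluding remarks}

One might suspect that the padding does all the work in Proposition~\ref{prop:all}. The next statement shows that the same freedom gains nothing with the classical formula. It also bounds the size of the padding from below. Its proof uses a flattening of the same kind as Friedman's inner rank~\cite{friedman}.

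\begin{proposition}\label{prop:size}---
Consider a run that starts from an arbitrary padding of size $2^d$. With the classical eight-product formula, its cost is at least $lmn$. With Strassen's formula, its cost is at least $(lmn)^2/10^d$.
\end{proposition}

\begin{proof}
Suppose that $\Trace(ABC)=\sum_{r=1}^{\rho}(p_r^{\intercal}Aq_r)\,b_rc_r$ with constant columns $p_r,q_r$, and substitute $A_{ij}=x_iy_j$. Both sides become bilinear in the monomials $x_iB_{jk}$ and $y_jC_{ki}$. The left side has rank $lmn$ and each term on the right has rank at most $1$, so $\rho\ge lmn$.

Padding, peeling and passing to a child replace $U$ by a matrix $PUQ$ with $P,Q$ constant. The only exception is Strassen's child $S_1$, which gives a sum of two such matrices. This proves the first claim. With Strassen's formula, a leaf is labelled by a word $w\in\{1,\dots,7\}^d$. If $e(w)$ is its number of letters $1$, its first factor is a sum of at most $2^{e(w)}$ forms $p^{\intercal}Aq$. Let $L$ be the set of remaining leaves. By the Cauchy--Schwarz inequality,
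\[
(lmn)^2\le\Big(\sum_{w\in L}2^{e(w)}\Big)^2\le|L|\sum_{w}4^{e(w)}=|L|\cdot10^d.\qedhere
\]
\end{proof}

Since $\rk{n,n,n}\le n^{2.38}$ for large $n$~\cite{cw}, the smallest padding with which Strassen's recursion attains $\rk{n,n,n}$ has size at least $n^{1.08}$ for large $n$. By Proposition~\ref{prop:all}, this size is polynomial in $n$.

Two intermediate cases remain open. We do not know whether fresh zero paddings at each call can go below $F(l,m,n)$, within the limit set by Proposition~\ref{prop:adaptive}. Nor do we know whether a single padding with a change of basis can lower the exponent $\log_27$ when only the subproblems containing a zero matrix are discarded.

\appendix
\section{Summary for small square matrices}

The last column lists published algorithms, each of which Proposition~\ref{prop:all} turns into a padding.

\begin{center}
\begin{tabular}{c|c|c|l}
$n$&one zero padding:&zero padding at each call:&one padding with a change\\
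&exact optimum&lower bound&of basis: attainable\\\hline
3&25&22&23~\cite{laderman}\\
4&49&49&48 if $2\ne0$ in $\mathbb K$~\cite{dps}\\
5&109&92&93~\cite{poole}\\
6&175&153&153~\cite{poole}\\
7&265&236&250~\cite{sed7}; 245 over $\mathbb F_2$~\cite{medley}
\end{tabular}
\end{center}

\end{document}
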